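# QUANTUM GLOBAL OPTIMISATION WITHOUT RESETTING THE CLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming a numerical observation, Baritompa, Bulger and Wood bounded the expected number of queries that Dürr and Høyer's method needs to reach one of the best $s$ points among $N$. Their coefficient of $\sqrt{N/s}$ ranges from about $2.46$ to $2.64$. Using the same oracle together with weak measurements, we give a method whose expected cost is at most $1.621(\sqrt{N/s}-1)+2\ln(N/s)+1$, unconditionally and for all $s$ at once. No substitution of a better search subroutine into the earlier bound can give this coefficient. When the objective values are unrestricted, every algorithm whose queries read one value at a time has worst-case coefficient at least $\sqrt\pi/2$ as $N/s\to\infty$. Minimisation is therefore strictly harder than Grover search in this model. Finally, for a prescribed fraction $p$ and arbitrarily large domains, the optimal budget for reaching the best fraction $p$ with failure probability $\varepsilon$ is $(1/4+o(1))\ln(1/\varepsilon)/\sqrt p$ as $p,\varepsilon\to0$.

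**Key words.** global optimisation, quantum minimum finding, pure adaptive search, weak measurement, hypergeometric polynomials

**AMS subject classifications.** 90C26, 68Q12, 68Q25, 33C20

## 1. Introduction.

This paper asks how many evaluations of an unstructured objective function a quantum computer needs before it samples a nearly optimal point.

Grover's algorithm [12] was adapted to an unknown number of marked items by Boyer et al. [6]. Dürr and Høyer [10] obtained a minimisation method by restarting that routine after every improvement. Baritompa, Bulger and Wood [4, Theorem 6.2] bounded its expected cost of reaching the best $s$ of $N$ points by

$$c\sqrt N\sum_{r=s+1}^N\frac1{r\sqrt{r-1}},\qquad c=1.32. \tag{1.1}$$

Here $c$ is the constant of the search routine, and its value was read from a graph. Cade et al. [8] give fully proved bounds with larger constants.

Search routines have since been improved by damping, or weak measurement [13, 1]. Fang and Heunen [11] obtain an asymptotic constant of about $1.01$ by making the measurement strength inversely proportional to time. Putting this value in (1.1) gives a coefficient of $\sqrt{N/s}$ of about $1.88$ for $s=1$, and about $2.02$ for large $s$.

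Our main result, Theorem 5.3, has the coefficient

$$C=\frac{2^{15}}{6435\,\pi}=1.6208\ldots$$

for every $s$. We combine damping of the kind used in [13, 11] with a schedule that runs on through all improvements. A schedule of that sort, for undamped Grover searches, was proposed and tested numerically in [4, Sections 7 and 8]. The new step is to arrange the damping so that the whole process, including every change of threshold, can be solved exactly.

We also show that (1.1) cannot give a coefficient below $1.648$, whatever search routine is used. We then prove a general lower bound for objectives with unrestricted values. Lastly, we find the optimal leading constant when a prescribed fraction of a large domain must be reached with high confidence.

**Outline.** Section 2 fixes the problem and the cost model, and Section 3 collects the quantum tools. Section 4 examines the limits of (1.1). The new method is described and analysed in Section 5. Section 6 contains the lower bound, Section 7 treats high confidence, and Section 8 records what remains open.

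## 2. Optimisation problem.

We wish to minimise $f:S\to\mathbb R$, where $|S|=N$. The *improving fraction* of a point $z$ is $|\{f<f(z)\}|/N$, and $z$ is *$s$-good* if this fraction is less than $s/N$. When $s$ points are strictly better than all the others, as assumed in [4], they are exactly the $s$-good points. Following [4], we count queries until an $s$-good point has been sampled and evaluated. The algorithm need not recognise that moment.

**Cost.** As in [4], one query either evaluates $f$ at a point, or coherently flips a qubit according to a comparison of $f(z)$ with a threshold. Operations independent of $f$ are exact and free.

Our lower bounds allow any query of the form $\sum_z|z\rangle\langle z|\otimes U_{z,f(z)}$, where the $U_{z,y}$ are unitaries on the workspace. This includes both kinds of query above. It does not include an oracle comparing two unevaluated points at unit cost.

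**Ties.** A *key* is a pair $(z,\xi)\in S\times(0,1)$. Keys are compared lexicographically by $(f(z),\xi)$, and the *level* of a key is

$$\frac{|\{f<f(z)\}|+\xi\,|\{f=f(z)\}|}{N}.$$

The algorithm does not know the levels. For every $f$, a uniform key has a uniform level in $(0,1)$. A key drawn uniformly from those better than a key of level $x$ has a uniform level in $(0,x)$. If the level of $(z,\xi)$ is below $s/N$, then $z$ is $s$-good.

## 3. Quantum tools.

**The search plane.** Suppose that the best key so far, the *incumbent*, is $(z_0,\xi_0)$ and has level $x$. Adjoin one qubit to the domain register and put

$$u=\frac1{\sqrt N}\sum_{z\in S}|z\rangle\otimes\left(\sqrt{\xi_0}\,|1\rangle+\sqrt{1-\xi_0}\,|0\rangle\right).$$

Call $|z,i\rangle$ marked if $f(z)<f(z_0)$, or if $f(z)=f(z_0)$ and $i=1$. The extra qubit only selects a strict or a weak comparison, so marking takes one query.

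Let $\Pi$ project onto the marked states, and let $\Pi'=1-|u\rangle\langle u|$. Then $\|\Pi u\|^2=x$. Both projections preserve the real plane spanned by $\Pi u$ and $(1-\Pi)u$. Their ranges in this plane are lines, and the squared cosine of the angle between these lines is $1-x$.

**Damped reflections.** Let $\Lambda$ be $\Pi$ or $\Pi'$, and let $0\le d\le1$. Prepare a flag qubit in state $|0\rangle$, apply

$$(1-\Lambda)\otimes1+\Lambda\otimes\begin{pmatrix}-d&\sqrt{1-d^2}\\ \sqrt{1-d^2}&d\end{pmatrix},$$

and measure the flag. Outcome $0$ applies $1-(1+d)\Lambda$ to the unnormalised state. Outcome $1$, called a *click*, applies $\sqrt{1-d^2}\,\Lambda$. The displayed $2\times2$ matrix is unitarily conjugate to a bit flip. This *damped reflection* therefore costs one query for $\Pi$, and none for $\Pi'$.

**Collecting an improvement.** After a click, measure the register to obtain $(z,i)$ and evaluate $f(z)$. Draw $\xi$ uniformly from $(0,\xi_0)$ if $i=1$, and from $(\xi_0,1)$ otherwise. If $(z,\xi)$ does not beat the incumbent, sample and evaluate uniform keys until one does.

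The marked part of any state in the plane is a multiple of $\Pi u$. Hence the collected key is uniform among the better keys, whatever the time and type of the click. After a $\Pi$-click, collection costs one query. After a $\Pi'$-click, the measured state is unmarked with probability $x$, so the expected cost is $1+x\cdot x^{-1}=2$.

**Polynomials.** The lower bounds use the following fact from Beals et al. [5]. Suppose that each value $f(z)$ is either fixed or selected from two fixed numbers by one bit of a string $\beta$. Then an event decided within $T$ queries has probability $\|\psi(\beta)\|^2$, where $\psi$ is a polynomial of degree at most $T$ with coefficients in a Hilbert space. Indeed, each query is affine in $\beta$, and all measurements and random choices can be deferred.

## 4. The limits of Dürr and Høyer's scheme.

As $N/s\to\infty$, the bound (1.1) is asymptotic to $c\kappa_s\sqrt{N/s}$, where $\kappa_s=\sqrt s\sum_{r>s}1/(r\sqrt{r-1})$. The identity

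$$\frac1{r\sqrt{r-1}}=\left(1+\sqrt{1-1/r}\right)\left(\frac1{\sqrt{r-1}}-\frac1{\sqrt r}\right) \tag{4.1}$$

shows that $\kappa_s$ increases from $\kappa_1=1.860\ldots$ to $2$. The following result limits what can be gained by lowering $c$.

**PROPOSITION 4.1.** *Suppose that for arbitrarily large $N$ there is a quantum search routine on $N$ items, not told the number $t$ of marked items, which stops only with a marked item and has expected cost at most $c\sqrt{N/t}$ whenever $t\ge1$. Then $c\ge\sqrt\pi/2$.*

*Proof.* Mark the items independently with probability $x$. Let $\Phi_T(x)$ be the probability of stopping after exactly $T$ queries. This polynomial has degree at most $2T$ and vanishes at $0$. Put $\rho_T(x)=\Phi_T(x)/x$ and $\omega_T=\int_0^1\rho_T$. Then

$$\sum_T\omega_T=\int_0^1\frac{1-(1-x)^N}{x}\,dx=\sum_{t=1}^N\frac1t=:H_N.$$

Markov's inequality for the derivative of a polynomial gives $\omega_T\le8T^2$.

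Let $n=T+1$. The $n$-point Gauss–Radau rule on $[y,1]$ is exact in degree $2T$, has positive weights, and gives weight $(1-y)/n^2$ to $y$ [9]. Hence $(1-y)\rho_T(y)\le n^2\int_y^1\rho_T$. Integrating this differential inequality gives $\int_y^1\rho_T\ge\omega_T(1-y)^{n^2}$. Consequently

$$T\int_0^1\sqrt x\,\rho_T(x)\,dx\ge\gamma_T\omega_T,\qquad \gamma_T:=T\int_0^1(1-r^2)^{(T+1)^2}dr\longrightarrow\frac{\sqrt\pi}2.$$

Sum over $T$ and use the hypothesis:

$$\sum_T\gamma_T\omega_T\le\int_0^1\sum_TT\,\Phi_T(x)\frac{dx}{\sqrt x}\le c\sum_{t=1}^N\sqrt{\frac Nt}\,\frac{\Gamma(t+\frac12)}{t!}\,\frac{N!}{\Gamma(N+\frac32)}\le cH_N.$$

The last step uses log-convexity of $\Gamma$, which bounds the two ratios by $t^{-1/2}$ and $N^{-1/2}$. Divide by $H_N$ and let $N\to\infty$. The weights $\omega_T/H_N$ sum to one and each tends to zero, so $c\ge\sqrt\pi/2$. □

Thus the coefficient obtainable from (1.1) always exceeds $1.648$, and its limit for large $s$ is at least $\sqrt\pi=1.772\ldots$.

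## 5. A method with a single clock.

Fix $w=7/2$; we keep the letter because it makes the algebra easier to follow. With $(a)_j$ denoting the rising factorial, define for $k\ge0$

$$d_k=\frac{k+1}{k+1+2w},\qquad F_k(x)=\sum_{j=0}^k\frac{(-k)_j(k+2w+1)_j(w-1)_j}{(2w+1)_j(w+\frac12)_j\,j!}\,x^j,$$

and put $\nu_k=F_k(1)-F_{k+1}(1)$. Lemma 5.1 will show that $(\nu_k)$ is a probability distribution.

**Damped Adaptive Search**

1. Draw a uniform key, evaluate it, and make it the incumbent.
2. Draw $k_0$ from the distribution $\nu$, and set the clock to $k=k_0+1$.
3. Repeat the following *stage*:

   (a) Prepare the state $u$ for the incumbent.

   (b) Apply damped reflections for $\Pi,\Pi',\Pi,\Pi',\ldots$ until one clicks. Each uses the current $d_k$, and after each, including the last, $k$ increases by one.

   (c) Collect an improvement and make it the incumbent.

We call the reflection made at clock value $k$ *step $k$*. The method does not depend on $s$. The random start and the damping of $\Pi'$ are included to make the process exactly solvable.

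**The polynomials.** Write

$$h=k+w+1,\qquad a_j=\frac{(w-1)_{j+1}}{j!\,(2w+1)_{j+1}(w+\frac12)_{j+1}},$$

$$b_j(h)=\prod_{i=1}^j\left((w+i)^2-h^2\right)=(-k)_j(k+2w+2)_j.$$

The coefficients of $x^{j+1}$ in $F_k$ and $F_{k+1}$ are $a_jb_j(h)/(j+1)$ multiplied by $(j-k)(k+2w+1)$ and by $-(k+1)(k+2w+2+j)$, respectively. Hence

$$J_k(x):=\frac{F_k(x)-F_{k+1}(x)}x=2h\sum_ja_jb_j(h)x^j, \tag{5.1}$$

$$-F_k'(x)=(h+w)\sum_j(h-w-1-j)\,a_jb_j(h)x^j. \tag{5.2}$$

Let $B$ have the Beta$(w+1,w)$ distribution. By Euler's integral [2],

$$W(y):={}_2F_1(w-1,w+1;2w+1;-y)=\mathbb E\,(1+yB)^{1-w}.$$

This function is positive and decreases to zero on $[0,\infty)$. It is holomorphic off $(-\infty,-1]$.

**LEMMA 5.1.** *For $0<x\le1$, the sequence $F_k(x)$ is nonincreasing, starts at $1$ and tends to $0$. Moreover,*

$$\sum_{k\ge0}F_k(x)=w\int_0^\infty W(xr^2)\frac{r\,dr}{\sqrt{1+r^2}}. \tag{5.3}$$

*Proof.* For monotonicity we use a device of Askey and Gasper [3]. Clausen's identity [2] states that

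$${}_2F_1(a,b;a+b+\tfrac12;y)^2={}_3F_2(2a,2b,a+b;2a+2b,a+b+\tfrac12;y).$$

By (5.1), $J_k(x)=2ha_0\,{}_3F_2(-k,k+2w+2,w;2w+2,w+\frac32;x)$. Since $(w)_j=(w+1)_j\,w/(w+j)$, it follows that

$$J_k(x)=2ha_0w\int_0^1y^{w-1}\,{}_2F_1\left(-\tfrac k2,\tfrac k2+w+1;w+\tfrac32;xy\right)^2dy\ge0.$$

Next let $\mu=2w+1$. The binomial series gives

$$\sum_k\frac{(\mu)_k}{k!}(-k)_j(k+\mu)_j\,\zeta^k=\frac{(\mu)_{2j}(-\zeta)^j}{(1-\zeta)^{\mu+2j}},$$

and $(\mu)_{2j}=4^j(w+\frac12)_j(w+1)_j$. Therefore, as power series in $\zeta$,

$$(1-\zeta)^\mu\sum_k\frac{(\mu)_k}{k!}F_k(x)\zeta^k=W\left(\frac{4x\zeta}{(1-\zeta)^2}\right). \tag{5.4}$$

For $|\zeta|<1$ the argument of $W$ avoids $(-\infty,-1]$, so the identity holds throughout this disc. For $0<\zeta<1$, the left side is a negative binomial average of the monotone sequence $F_k(x)$. Letting $\zeta\uparrow1$ shows that the limit of this sequence is $0$.

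All terms in (5.4) are now known to be nonnegative. Multiply by $2w(1-\zeta)^{-2}$ and integrate over $(0,1)$, using $2w\int_0^1\zeta^k(1-\zeta)^{\mu-2}d\zeta=k!/(\mu)_k$. The substitution $r=2\sqrt\zeta/(1-\zeta)$ gives (5.3). □

**The distribution of the incumbent.** These polynomials describe the method exactly, whatever the objective function.

**LEMMA 5.2.** *For $0<p\le1$, the probability that step $k$ is performed with an incumbent of level at least $p$ is $F_k(p)-F_k(1)$.*

*Proof.* Consider the moment just before step $k$, on the event $k_0<k$. Let $\psi$ be the normalised state, $\Lambda$ the projection about to be used, and $\bar\Lambda$ the other projection. Let $m_k(x)$ be the subprobability density of the incumbent's level on this event. Let $P_k(x)$ and $Q_k(x)$ be the corresponding densities weighted by $\|\Lambda\psi\|^2$ and $\|\bar\Lambda\psi\|^2$. Let $I_k(x)$ be the density of the level on the event that step $k+1$ opens a stage.

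We have $m_0=P_0=Q_0=0$, and we claim that

$$I_k(x)=\nu_k+(1-d_k^2)\int_x^1P_k(y)\frac{dy}y, \tag{5.5}$$

$$m_{k+1}=m_k-(1-d_k^2)P_k+I_k,\qquad Q_{k+1}=d_k^2P_k, \tag{5.6}$$

$$P_{k+1}-d_k(1+d_k)P_k+d_kQ_k=x\left[(1+d_k)m_k-(1+d_k)^2P_k+I_k\right]. \tag{5.7}$$

Clicks at level $y$ have density $(1-d_k^2)P_k(y)$, and each produces a level uniform in $(0,y)$. Together with the random start, this gives (5.5) and the first part of (5.6).

For the rest, let $\beta$ and $\alpha$ be the coordinates of $\psi$ along and perpendicular to the range of $\Lambda$. Choose signs so that its coordinate along the range of $\bar\Lambda$ is $\sqrt x\,\alpha+\sqrt{1-x}\,\beta$. Without a click, $\beta$ becomes $-d\beta$, where $d=d_k$, and the two projections exchange roles. Now

$$\begin{aligned}&\left(\sqrt x\,\alpha-d\sqrt{1-x}\,\beta\right)^2+d\left(\sqrt x\,\alpha+\sqrt{1-x}\,\beta\right)^2\\&\qquad=d(1+d)\beta^2+x\left[(1+d)(\alpha^2+\beta^2)-(1+d)^2\beta^2\right].\end{aligned}$$

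A new stage contributes $xI_k$ to $P_{k+1}$ and nothing to $Q_{k+1}$, because $\|\Pi u\|^2=x$ and $\Pi'u=0$. Averaging proves the claim.

The recurrences determine all four sequences. It therefore suffices to check that they are satisfied by

$$m_k=-F_k',\qquad I_k=J_k,$$

$$P_k=-\frac{(h+w)^2}{2w}\sum_jja_jb_j(h)x^j,\qquad Q_k=-\frac{(h-w-1)^2}{2w}\sum_jja_jb_j(h-1)x^j.$$

At $k=0$ we have $h=w+1$, so $m_0=P_0=Q_0=0$. Note that

$$d_k=\frac{h-w}{h+w},\qquad 1+d_k=\frac{2h}{h+w},\qquad 1-d_k^2=\frac{4wh}{(h+w)^2}.$$

Thus $(1-d_k^2)P_k=-xJ_k'$, and (5.5) follows since $J_k(1)=\nu_k$. Also $m_{k+1}-m_k=(xJ_k)'$, which is the first part of (5.6). The second part is immediate.

In (5.7) both constant terms vanish. Fix $j\ge1$ and put $v=w+j$. The product defining $b_j$ gives

$$(w+1\pm h)\,b_j(h\pm1)=(w\mp h)(v\pm h)(v+1\pm h)\,b_{j-1}(h)$$

and $b_j(h)=(v^2-h^2)b_{j-1}(h)$. The coefficient of $x^j$ on the left of (5.7) is therefore $\frac{ja_j}{2w}(h-w)b_{j-1}(h)$ times

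$$(w+1+h)(v+h)(v+1+h)-(w+1-h)(v-h)(v+1-h)+2h(v^2-h^2).$$

This last expression equals $2h(2v+1)(w+v+1)$. Since $j(2v+1)(w+v+1)a_j=2(v-1)a_{j-1}$, the coefficient is

$$\frac{2h(h-w)(v-1)}w\,a_{j-1}b_{j-1}(h).$$

By (5.1) and (5.2), the coefficient on the right of (5.7) is

$$2h\left[(h-v)+\frac{h(j-1)}w+1\right]a_{j-1}b_{j-1}(h).$$

The bracket equals $(h-w)(v-1)/w$, so the two agree. Integrating $m_k=-F_k'$ over $[p,1]$ completes the proof. □

We can now bound the cost.

**THEOREM 5.3.** *For any $f:S\to\mathbb R$ and $0<p\le1$, let $\tau_p$ be the number of queries made by Damped Adaptive Search until its incumbent has level below $p$. With $C=2^{15}/(6435\pi)$,*

$$\mathbb E\,\tau_p\le C\left(p^{-1/2}-1\right)+2\ln(1/p)+1,$$

*and $\sqrt p\,\mathbb E\,\tau_p\to C$ as $p\to0$. In particular, for every $1\le s\le N$, the expected number of queries needed to find an $s$-good point is at most*

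$$1.621\left(\sqrt{N/s}-1\right)+2\ln(N/s)+1.$$

*Proof.* Let $L$ be the number of steps, and $R$ the number of stages, performed at levels at least $p$. Successive levels are partial products of independent uniform variables, as in pure adaptive search [18]. Their negative logarithms form a Poisson process of rate one, so $\mathbb ER=\ln(1/p)$.

Consider a stage of $\ell$ steps. If $\ell$ is odd, the stage uses $(\ell+1)/2$ queries for reflections and one for collection. If $\ell$ is even, it uses $\ell/2$ for reflections and two, in conditional expectation, for collection. Allowing for the initial evaluation,

$$\tfrac12\mathbb EL\le\mathbb E\,\tau_p\le\tfrac12\mathbb EL+2\ln(1/p)+1. \tag{5.8}$$

By Lemmas 5.1 and 5.2, and because $W$ is decreasing,

$$\mathbb EL=w\int_0^\infty\left[W(pr^2)-W(r^2)\right]\frac{r\,dr}{\sqrt{1+r^2}}\le\left(p^{-1/2}-1\right)w\int_0^\infty W(r^2)\,dr.$$

For $w=7/2$,

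$$w\int_0^\infty W(r^2)\,dr=\frac72\,\mathbb E\big[B^{-1/2}\big]\int_0^\infty\frac{dr}{(1+r^2)^{5/2}}=\frac72\cdot\frac{\Gamma(4)\Gamma(8)}{\Gamma(\frac92)\Gamma(\frac{15}2)}\cdot\frac23=2C.$$

This proves the upper bound. Rescaling $r$ in (5.3) and using dominated convergence gives $\sqrt p\,\mathbb EL\to2C$, and the limit follows from (5.8). For the last assertion take $p=s/N$. □

**REMARK 1.** By (4.1), the bound (1.1) is at least $1.32(1+2^{-1/2})(\sqrt{N/s}-1)$. The bound of Theorem 5.3, with its lower-order terms, is smaller than this whenever $N/s\ge500$.

**REMARK 2.** The method uses the oracle of [4] at the same price. It lies outside the Grover Adaptive Search framework of that paper, which allows no measurement between the rotations of a search.

## 6. Minimisation is harder than search.

Given a threshold that separates the best $s$ points from the rest, Grover search finds one in about $(\pi/4)\sqrt{N/s}$ queries [6]. The expected coefficient can even be lowered to $\pi/8+1/4$ [11]. Without such a threshold we show that $\sqrt\pi/2=0.886\ldots$ is necessary, which exceeds both numbers.

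Ramsey's theorem is a classical means of making numerical values useless to an algorithm [14]. For pairwise comparison oracles, Wu [16] showed that the rank of the output has a polynomial distribution. Our proof uses related ideas to bound the probability of each rank in terms of the probabilities of worse ranks.

**THEOREM 6.1.** *Consider any algorithm in the query model of Section 2 that accepts all injective functions $f:S\to\mathbb N$. It may depend on $N$ and $s$.*

*(a) Suppose that it outputs a point after at most $T$ queries, where $T<N-s$. The supremum over $f$ of the probability that this point is not $s$-good is at least*

$$\exp\left(-\frac{s(T+1)^2}{N-s-T}\right).$$

*(b) The supremum over $f$ of the expected number of queries needed to find an $s$-good point is at least $(\sqrt\pi/2-o(1))\sqrt{N/s}$ as $N/s\to\infty$.*

*Proof.* We begin with a polynomial inequality. For $0\le n\le M$ put

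$$G_n(M)=\prod_{j=1}^n\frac{M-j}{M+j-1}.$$

The orthonormal discrete Chebyshev polynomial of degree $j$ on $\{0,\ldots,M-1\}$ has, by [15, Section 2.8], squared value at $0$ equal to

$$\frac{2j+1}M\prod_{i=1}^j\frac{M-i}{M+i}=G_j(M)-G_{j+1}(M).$$

By the Cauchy–Schwarz inequality, every real polynomial $q$ of degree less than $n$ therefore satisfies

$$q(0)^2\le(1-G_n(M))\sum_{i=0}^{M-1}q(i)^2. \tag{6.1}$$

For an $N$-element set $V\subset\mathbb N$, let $f$ be a uniformly random bijection from $S$ to $V$. Let $\lambda_r(V)$ be the probability that the output has rank $r$. Colour $V$ by the vector $\lambda(V)$, rounded to a finite grid. Ramsey's theorem and compactness give a probability vector $\lambda^*$ with the following property. For every $\delta>0$ there is an infinite set $\Omega\subset\mathbb N$ all of whose $N$-element subsets satisfy $\|\lambda(V)-\lambda^*\|_\infty\le\delta$.

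Fix $r\le s$, and put $M=N-r+1$ and $n=T+1$. Choose elements of $\Omega$ with

$$c_1<\cdots<c_{r-1}<y_1^1<\cdots<y_{M-1}^1<v<y_1^0<\cdots<y_{M-1}^0.$$

For $\beta\in\{0,1\}^{M-1}$, assign the list $(c_1,\ldots,c_{r-1},v,y_1^{\beta_1},\ldots,y_{M-1}^{\beta_{M-1}})$ to $S$ in uniformly random order. The value $v$ has rank $r+|\beta|$, where $|\beta|$ is the number of ones in $\beta$.

Apply the polynomial fact of Section 3 to each order, and take the normalised direct sum. The probability of outputting the point with value $v$ is then $\|\psi(\beta)\|^2$ with $\deg\psi\le T$. This probability lies within $\delta$ of $\lambda^*_{r+|\beta|}$.

Choose a unit vector $\phi$ with $\langle\phi,\psi(0)\rangle=\|\psi(0)\|$. Let $q(i)$ be the average of $\operatorname{Re}\langle\phi,\psi(\beta)\rangle$ over $|\beta|=i$. A product of $j$ distinct bits has average $\binom ij/\binom{M-1}j$, so $q$ is a polynomial of degree at most $T$. Also $q(0)^2\ge\lambda_r^*-\delta$ and $q(i)^2\le\lambda^*_{r+i}+\delta$. Applying (6.1) and letting $\delta\to0$ gives

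$$\sum_{i>r}\lambda_i^*\ge G_n(N-r+1)\sum_{i\ge r}\lambda_i^*.$$

Reversing the order of the denominators in $G_n$ shows that

$$G_n(M)=\prod_{j=1}^n\left(1+\frac n{M-j}\right)^{-1}\ge\exp\left(-\frac{n^2}{M-n}\right),$$

and here $M-n\ge N-s-T$. Multiplying over $r=1,\ldots,s$ gives the bound of (a) for $\sum_{i>s}\lambda^*_i$. Since $\lambda^*$ is a limit of vectors $\lambda(V)$, part (a) follows.

For (b), take the output at time $T$ to be the best point evaluated so far, or a fixed point if there is none. Include the vectors $\lambda(V)$ for all $T<N-s$ in a single colouring. One set $V$ then satisfies all the bounds in (a) to any desired accuracy. Summing tail probabilities, the supremum of the expected cost is at least

$$\sum_{T=0}^{N-s-1}\exp\left(-\frac{s(T+1)^2}{N-s-T}\right).$$

For fixed $A$, the terms with $T\le A\sqrt{N/s}$ sum to $\big(\int_0^Ae^{-y^2}dy+o(1)\big)\sqrt{N/s}$. Let $A\to\infty$. □

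For example, $(\pi/4)\sqrt N$ queries locate a single marked item almost with certainty. With the same budget, the worst-case probability of locating a minimum is at most $1-e^{-\pi^2/16}+o(1)$, which is below $0.47$ for large $N$.

## 7. High confidence.

Now suppose that the target fraction is prescribed and failure must be rare. Let $T^*(p,\varepsilon)$ be the least $T$ with the following property. For every finite $S$, some algorithm making at most $T$ queries returns, for every $f$, a point of improving fraction below $p$ with probability at least $1-\varepsilon$.

Repeating Dürr and Høyer's method gives $T^*=O(\ln(1/\varepsilon)/\sqrt p)$. For search with a fixed marked set, the optimal decay of the error is governed by Chebyshev polynomials [7, 17]. We show that changing the threshold costs nothing to first order in this regime. The algorithm finishes with Mizel's critical damping [13].

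**THEOREM 7.1.** *As $p\to0$ and $\varepsilon\to0$, at any relative rate,*

$$T^*(p,\varepsilon)=\left(\frac14+o(1)\right)\frac{\ln(1/\varepsilon)}{\sqrt p}.$$

*Proof.* The lower bound is the usual polynomial argument for search; compare [7]. Let the values of $f$ be independently $0$ with probability $x$, and $1$ otherwise. With $T=T^*(p,\varepsilon)$, the probability that the output has value $1$ is a polynomial in $x$ of degree at most $2T+1$. It equals $1$ at $x=0$. For $p<p'<1$ and $N$ sufficiently large, it lies in $[0,2\varepsilon]$ throughout $[p',1]$. The extremal property of Chebyshev polynomials gives

$$1\le2\varepsilon\left(\frac{1+\sqrt{p'}}{1-\sqrt{p'}}\right)^{2T+1}.$$

Let $p'\downarrow p$ and take logarithms.

For the upper bound, fix $K>1$ and $0<\eta<1$, and suppose that $Kp\le1/6$. Theorem 5.3 gives $\mathbb E\,\tau_{Kp}\le6/\sqrt{Kp}$. Make $\lceil\ln(2/\varepsilon)\rceil$ independent runs of Damped Adaptive Search, each limited to $17/\sqrt{Kp}$ queries. By Markov's inequality, the best key obtained has level below $Kp$, except with probability at most $\varepsilon/2$.

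Continue from that key with

$$\sigma=2\sqrt{p(1-p)},\qquad d=\frac{1-\sigma}{1+\sigma}.$$

Run stages as before, but use the constant parameter $d$ for $\Pi$ and the parameter $1$ for $\Pi'$. A pair of reflections without a click acts on the search plane as

$$D=(1-2\Pi')(1-(1+d)\Pi).$$

At level $x$, this matrix has determinant $d$, trace $(1+d)(1-2x)$, and singular values $1$ and $d$. Since $2\sqrt d=(1+d)(1-2p)$, both eigenvalues have modulus $\sqrt d$ when $p\le x\le Kp$. Comparing Frobenius norms shows that the off-diagonal entry of its Schur form has modulus $1-d$. Hence

$$\|D^t\|\le d^{t/2}\left(1+t\,\frac{1-d}{\sqrt d}\right)\le(1+3\sigma t)e^{-\sigma t}.$$

It follows that the cost $Z$ of such a stage, including collection, satisfies $\Pr(\sigma Z>y)\le e^4(1+3y)^2e^{-2y}$ for all $y\ge0$. Thus $\mathbb E\,e^{2(1-\eta)\sigma Z}\le A$ for some $A\ge1$ depending only on $\eta$.

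Given the sequence of incumbents, the stage costs are independent. The number of stages at levels at least $p$ is stochastically dominated by one plus a Poisson variable of mean $\ln K$. Their total cost $Z_{\rm tot}$ therefore satisfies

$$\mathbb E\,e^{2(1-\eta)\sigma Z_{\rm tot}}\le AK^{A-1}.$$

By Markov's inequality, cutting off this phase after $\ln(2AK^{A-1}/\varepsilon)/(2(1-\eta)\sigma)$ queries adds at most $\varepsilon/2$ to the failure probability. Combining the phases gives

$$\limsup_{p,\varepsilon\to0}\frac{\sqrt p\;T^*(p,\varepsilon)}{\ln(1/\varepsilon)}\le\frac{17}{\sqrt K}+\frac1{4(1-\eta)}.$$

Let $K\to\infty$ and $\eta\to0$. □

## 8. Conclusion.

Keeping one damping schedule through all improvements lowers the coefficient in the expected cost of quantum minimisation to $1.621$. The proof needs no numerical hypothesis and allows repeated objective values. The coefficient is below anything that (1.1) can supply.

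For a prescribed fraction of an arbitrarily large domain, the high-confidence constant is exactly $1/4$. We have not determined the optimal constant for expected cost. With unrestricted objective values it lies between $\sqrt\pi/2$ and $2^{15}/(6435\pi)$. The lower bound uses a very large range of values, and it says nothing about objectives with a small known range.
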